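# The Cube-root Rate: Minimax Off-policy Weight Estimation under User-specified Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Jiang (2022) showed that a policy's density ratio can be estimated at rate $n^{-1/4}$ under any user-specified distribution, provided that the ratio and one regularized dual function are realizable. They asked whether this rate can be improved. We determine the minimax sample complexity of their weight-estimation problem up to absolute constants. For quadratic regularizers centered at a bounded model, the optimal rate is $n^{-1/3}$, with no explicit dependence on the horizon. Their estimator does not attain it. The exponent $1/4$ is necessary only when both the horizon and the slope of the regularizer grow with $n$. We also determine the sample complexity when no discriminator class is supplied. The leading term keeps its exponent and grows by the square root of the horizon.

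## 1 Introduction

Marginalized importance sampling (MIS) corrects off-policy data with the weight function $w^\pi=d^\pi/d^D$. Downstream algorithms may need this function to be accurate under a distribution $\eta$ of their own choosing. Huang and Jiang [HJ22] achieved this by adding a strongly convex regularizer $f$, averaged under $\eta$, to the MIS objective. The discriminator class then needs to contain only one particular function $q_f^*$.

**Proposition 1** ([HJ22, Theorem 6 and Appendix C], informal). *Suppose $w^\pi\in\mathcal W$ and $q_f^*\in\mathcal Q$, where the classes have size at most $2^k$ and are bounded by $B$ and $V$. Then $O(B^2V^2k/\varepsilon^4)$ samples suffice for $\|\hat w-w^\pi\|_{2,\eta}\le\varepsilon$.*

This leaves two questions, the first of which is raised in [HJ22, Appendix A]:

1. *How far can the rate be improved? In particular, is $n^{-1/2}$ possible?*
2. *How much does realizability of $q_f^*$ contribute?*

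We answer both with matching upper and lower bounds. For constant $B,V$ and horizon $H=1/(1-\gamma)$, the answers are as follows.

| Setting | Minimax sample complexity |
|---|---|
| $q_f^*\in\mathcal Q$, regularizer of bounded slope | $k\,\varepsilon^{-3}$ |
| $q_f^*\in\mathcal Q$, arbitrary regularizer | $k\min\{\varepsilon^{-4},\ \varepsilon^{-3}+\sqrt H\varepsilon^{-2}\}$ |
| $q_f^*$ bounded, no class $\mathcal Q$ | $k(\sqrt H\varepsilon^{-3}+H\varepsilon^{-2})$ |

Theorems 3 and 6 give the dependence on all parameters. The lower bounds hold even when the data distribution and the initial distribution are known.

## 2 Related Works

**Regularized MIS.** The objective of [HJ22] generalizes DualDICE [NCDL19], and its analysis builds on [ZHH+22]. A related argument gives $n^{-1/4}$ for instrumental-variable regression [BKM+23]. The fast rates of [UIJ+21] use completeness assumptions, which we do not make.

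**Weight realizability alone.** The closest later work is [vdLK26], which estimates $w^\pi$ without a discriminator by using the KL contraction of the adjoint Bellman operator. That weight realizability suffices under $d^D$ is their result, and our Lemma 8 is a pairwise form of the same data-processing principle. We treat arbitrary $\eta$, with no bound on $\eta/d^D$. Our horizon-free bound also cannot rely on discounting for contraction. Tournaments for offline selection appear in [XJ21, vdLSK26].

**Proof techniques.** Lemma 10 is a discrete Caccioppoli inequality. It localizes the total-variance argument [AMK13, XX26] to the region where two weights disagree. Hiding states among many indistinguishable copies is due to [FKSX22]; see also [JRSW24]. One hard instance uses the lifted Markov chain of [DHN00].

## 3 Preliminaries

Consider a discounted MDP with finite state-action space $\mathcal X$ and target policy $\pi$. Let $P^\pi$ be its state-action transition matrix, $\mu_0^\pi$ its initial distribution, and $d^\pi$ its normalized discounted occupancy. We observe $n$ i.i.d. pairs $x\sim d^D$, $x'\sim P^\pi(\cdot|x)$, where $d^D>0$ and the next action is simulated from $\pi$. The learner knows $\eta$ and can sample from $\mu_0^\pi$.

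For a known regularizer $f=\{f_x\}$, the dual function of [HJ22, Lemma 5] is
$$q_f^*=(I-\gamma P^\pi)^{-1}\big(f'(w^\pi)\,\eta/d^D\big),$$
with products and quotients taken pointwise.

**Assumption 1 (Regularizer).** Each $f_x$ is nonnegative, differentiable and $1$-strongly convex, and $\|f'(w^\pi)\|_{2,\eta}\le K$ for some $K\in(0,\infty]$.

**Assumption 2 (Weights).** $w^\pi\in\mathcal W\subseteq[0,B]^{\mathcal X}$ and $\|q_f^*\|_\infty\le V$.

**Assumption 3 (Discriminator).** $q_f^*\in\mathcal Q\subseteq[-V,V]^{\mathcal X}$.

The classes are finite, and $B,V$ are known. With $K=\infty$ these are Assumptions 4–6 of [HJ22], after rescaling by the strong-convexity constant and discarding weights that take negative values. For their model-based regularizer $f_x(t)=\frac12(t-\tilde w(x))^2$, the parameter $K$ bounds the model's error. In particular, we may take $K=B$ whenever $0\le\tilde w\le B$.

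**Sample complexity.** Let $n_{\mathcal Q}(\varepsilon)$ be the least $n$ for which some estimator achieves $\|\hat w-w^\pi\|_{2,\eta}\le\varepsilon$ with probability at least $3/4$ on every instance satisfying Assumptions 1–3 with $|\mathcal W|,|\mathcal Q|\le2^k$. Here $k$ is a positive integer. Define $n_\varnothing(\varepsilon)$ in the same way without $\mathcal Q$ and Assumption 3. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

**Edge notation.** Add a symbol $\partial$ to $\mathcal X$. Independently replace each observation by the edge
$$(x,x'),\quad(x,\partial),\quad(\partial,x_0),\quad\text{or}\quad(\partial,\partial)$$
with probabilities $\frac\gamma2,\frac{1-\gamma}2,\frac{1-\gamma}2,\frac\gamma2$, where $x_0\sim\mu_0^\pi$. This uses $n/(2H)$ initial states in expectation.

Write $\mathbb E$ and $\hat{\mathbb E}$ for the population and sample means over edges. Inside them, $h$ is evaluated at the first endpoint, $h^+$ at the second, and $\nabla h=h-h^+$. Weights equal $1$ at $\partial$, and discriminators equal $0$ there.

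Put $\rho_w(g)=\frac12\mathbb E_\eta[f'(w)g]$. For $g,h$ vanishing at $\partial$, the flow equation for $d^\pi$ and the definition of $q_f^*$ become
$$\mathbb E[w^\pi\nabla h]=0,\qquad \mathbb E[g\nabla q_f^*]=\rho_{w^\pi}(g).\tag{1}$$

## 4 Estimation with a Discriminator Class

### 4.1 Estimator

A candidate is an element of $\mathcal W\times\mathcal Q$. For an ordered pair of candidates $(w_1,q_1),(w_2,q_2)$, define
$$\Delta=w_1-w_2,\quad m=w_1+w_2,\quad\phi=\Delta/m,\quad u=q_1-q_2,\quad\langle Y\rangle=\hat{\mathbb E}[mY],$$
with $0/0=0$. Thus $|\phi|\le1$ and $\phi(\partial)=0$.

Let $\beta=B\log(2|\mathcal W||\mathcal Q|/\delta)/n$, and let $C_0$ be a large absolute constant. Candidate $i$ passes the *flow test at $h$* if
$$|\hat{\mathbb E}[w_i\nabla h]|\le C_0\Big(\sqrt{\beta\,\hat{\mathbb E}[w_i(\nabla h)^2]}+\beta\|h\|_\infty\Big).$$
It passes the *dual test at $z$* if
$$|\langle z\nabla q_i\rangle-\rho_{w_i}(mz)|\le C_0\Big(\sqrt{\beta\langle z^2(\nabla q_i)^2\rangle}+\beta V\|z\|_\infty\Big).$$

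The test functions use the Huber function and its odd version:
$$\zeta_\tau(t)=\int_0^{|t|}\min\{v/\tau,1\}\,dv,\qquad\bar\zeta_\tau(t)=\operatorname{sgn}(t)\zeta_\tau(t).$$
For either such function $\psi$, set
$$\alpha_1^\psi(t)=\psi(t)+(1-t)\psi'(t),\qquad\alpha_2^\psi(t)=\psi(t)-(1+t)\psi'(t).$$
Take $\tau=\min\{1,(V\beta/B^2)^{1/3}\}$. In each ordered pair, candidate $i\in\{1,2\}$ takes the following tests.

1. The *basic tests*: $\hat{\mathbb E}w_i\le C_0$, and the flow tests at $\phi$ and $\phi^2$.
2. The flow tests at $u$ and at $\alpha_i^\psi(\phi)h$, for $(\psi,h)\in\{(\bar\zeta_\tau,u),(\zeta_\tau,u^2),(\zeta_1,q_1^2),(\zeta_1,q_2^2)\}$.
3. The dual tests at $\phi$, $\bar\zeta_\tau(\phi)$, $\zeta_\tau(\phi)u$ and $\phi^2q_i$.

Among candidates that pass all their tests in every pair, output a weight $\hat w$ minimizing $\|f'(w)\|_{2,\eta}$. If none passes, output any weight.

**Intuition for the exponent.** For quadratic $f$, two candidates at distance $e$ have moment equations that conflict by order $e^2$. Comparing this signal with noise $n^{-1/2}$ gives $n^{-1/4}$. But $u$ behaves like the value function of a reward of size $e$, so its increments have second moment $O(e)$. The relevant noise is therefore $\sqrt{e/n}$, which matches $e^2$ at $e=n^{-1/3}$.

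### 4.2 Finite-sample Guarantees

**Theorem 2.** *Under Assumptions 1–3, if $\beta\le1$, then with probability at least $1-\delta$,*
$$\|\hat w-w^\pi\|_{2,\eta}\lesssim\min\Big\{(V^2\beta)^{1/4},\ (BV\beta)^{1/3}+\min\big\{(KV\beta)^{1/3},(V\sqrt H\beta)^{1/2}\big\}\Big\}.$$

The estimator does not need to know $K$, and $f'$ need not be Lipschitz. At fixed $B,V,H$, the rate is $n^{-1/3}$ under exactly the assumptions of [HJ22]. When $K\lesssim B$, the horizon enters only through $V$, as it does in Proposition 1. Proofs for this section are in Appendix A.

### 4.3 On the Optimality of the Rate

Every term in Theorem 2 is necessary.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $\gamma\in[\frac12,1)$, $B\ge2$ and $\varepsilon\le c\min\{B,K,\sqrt V\}$,*
$$n_{\mathcal Q}(\varepsilon)\asymp\frac{BVk}{\varepsilon^2}\min\Big\{\frac V{\varepsilon^2},\ \frac B\varepsilon+\min\Big\{\frac K\varepsilon,\sqrt H\Big\}\Big\}.$$
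*The lower bound holds with one action, quadratic $f$, and known $d^D$ and $\mu_0^\pi$.*

For constant $B,V$, the complexity has order $k\varepsilon^{-4}$ exactly when $K\gtrsim1/\varepsilon$ and $H\gtrsim\varepsilon^{-4}$. So a bound that involves neither $K$ nor $H$ cannot improve the exponent in Proposition 1. If either is bounded, the optimal order is $k\varepsilon^{-3}$.

The improvement requires a different estimator.

**Proposition 4.** *For all large $n$, there is a two-state instance with $\gamma=\frac12$, $\eta=d^D$, $B=2$ and $V=K=k=1$ on which the estimator of [HJ22] has error $n^{-1/4}$ with probability at least $0.3$.*

## 5 Estimation without a Discriminator Class

Now let $\beta=B\log(2|\mathcal W|/\delta)/n$. The basic tests do not involve $\mathcal Q$. Let $\mathcal W_1$ be the set of weights that pass them in every pair. Output any $w_1\in\mathcal W_1$ such that, for all $w_2\in\mathcal W_1$,
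$$\begin{aligned}
|\rho_{w_1}(m\phi|\phi|)|&\le C_1VH\beta,\\
|\rho_{w_1}(m(1-\phi^2)\phi)|&\le C_1V\sqrt\beta,\\
|\rho_{w_1}(m(1-\phi^2)\phi|\phi|)|&\le C_1V\sqrt H\beta.
\end{aligned}\tag{2}$$
Here $C_1$ is a large absolute constant. If no weight qualifies, output any weight.

**Theorem 5.** *Under Assumptions 1–2, if $\beta\le1$, then with probability at least $1-\delta$,*
$$\|\hat w-w^\pi\|_{2,\eta}\lesssim(VH\beta)^{1/2}+\min\{(V^2\beta)^{1/4},(BV\sqrt H\beta)^{1/3}\}.$$

**Theorem 6.** *In the parameter range of Theorem 3,*
$$n_\varnothing(\varepsilon)\asymp\frac{BVk}{\varepsilon^2}\Big(H+\min\Big\{\frac V{\varepsilon^2},\frac{B\sqrt H}\varepsilon\Big\}\Big).$$
*The lower bound holds with one action, quadratic $f$ with $0\le\tilde w\le B$, and known $d^D$ and $\mu_0^\pi$.*

For $K\le B$ and sufficiently small $\varepsilon$, we get $n_\varnothing/n_{\mathcal Q}\asymp\sqrt H$. This answers the second question. The cube root also appears in the usual data norm when the horizon is long.

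**Corollary 7.** *Restrict to $\eta=d^D$, $B=2$ and quadratic $f$ with $0\le\tilde w\le2$. For $\gamma\ge\frac12$, $V\ge12$ and $\varepsilon\le c$,*
$$n_{\mathcal Q}(\varepsilon)\asymp\frac k{\varepsilon^2}\min\Big\{H,\frac V\varepsilon\Big\},\qquad n_\varnothing(\varepsilon)\asymp\frac{kH}{\varepsilon^2}.$$

Proofs for this section are in Appendix B.

## 6 Discussion and Conclusion

The weight-estimation rate of [HJ22] improves to $n^{-1/3}$ at any fixed horizon, and no further. A realizable discriminator improves the dependence on the horizon but leaves this exponent unchanged.

The lower bounds are worst-case over regularizers, so a particular regularizer may allow a faster rate. Our estimators enumerate pairs of candidates and require exact realizability. Efficient versions remain open, as does the intermediate regime $\log|\mathcal Q|\gg\log|\mathcal W|$. We have not addressed value-function estimation.

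## Appendix A: Proofs for Section 4

### A.1 Proof of Theorem 2

The empirical Bernstein inequality [MP09, Theorem 4] implies that, for a fixed bounded $Y$, with probability at least $1-\delta'$,
$$|\hat{\mathbb E}Y-\mathbb EY|\lesssim\sqrt{\ell\,\hat{\mathbb E}Y^2/n}+\ell\|Y\|_\infty/n,\qquad\ell=\log(4/\delta').$$
Apply it to every statistic in the tests of $(w^\pi,q_f^*)$, and to $m\phi^2$ and $m(\nabla\phi)^2$ for every pair containing $w^\pi$. There are $O(|\mathcal W||\mathcal Q|)$ statistics. We work on the event, of probability at least $1-\delta$, that all these bounds hold.

By (1), $w^\pi\le B$, $m\le2B$ and $\mathbb Ew^\pi=1$, the true candidate passes its tests. The two additional statistics satisfy $0\le Y\le8B$, so
$$\mathbb EY\lesssim\hat{\mathbb E}Y+\beta,\qquad\hat{\mathbb E}Y\lesssim\mathbb EY+\beta.\tag{3}$$

Let candidate 1 be the truth and candidate 2 the output. Put $e=\|\Delta\|_{2,\eta}$ and $G=f'(w_1)-f'(w_2)$. By strong convexity, $G$ has the sign of $\Delta$ and $|G|\ge|\Delta|$. We use three helper lemmas, proved below.

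**Step 1: the fourth-root bound.** We have $\langle1\rangle\le2C_0$. The dual tests at $\phi$ and the flow tests at $u$ therefore give
$$e^2/2\le\rho_{w_1}(\Delta)-\rho_{w_2}(\Delta)\lesssim|\hat{\mathbb E}[\Delta\nabla u]|+V\sqrt\beta\lesssim V\sqrt\beta.$$
If $\tau=1$, then also $e\le B\le(BV\beta)^{1/3}$ and we are done. Assume $\tau<1$.

**Step 2: localization.** Write $\zeta=\zeta_\tau(\phi)$ and $\bar\zeta=\bar\zeta_\tau(\phi)$, and define
$$A=\tfrac12\mathbb E_\eta[m\zeta|G|],\qquad N^2=\beta\max_i\langle\phi^2(\nabla q_i)^2\rangle,\qquad R=\frac{V\beta}\tau=B^2\tau^2=(BV\beta)^{2/3}.$$
Note that $A=\rho_{w_1}(m\bar\zeta)-\rho_{w_2}(m\bar\zeta)$, $\zeta\le|\phi|$ and $|u|\le2V$. Subtracting the two dual tests at $\bar\zeta$, and then the two at $\zeta u$, gives
$$A\lesssim|\langle\bar\zeta\nabla u\rangle|+N+R,\qquad|\langle\zeta u\nabla u\rangle|\lesssim V(A+N+R).$$
By Lemma 10, $\langle\zeta(\nabla u)^2\rangle\lesssim V(A+N+R)$. Lemma 9 then gives
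$$|\langle\bar\zeta\nabla u\rangle|\lesssim\sqrt{R(A+N+R)}+R.$$
Absorbing the term $\sqrt{RA}$ yields $A\lesssim N+R$.

Where $|\phi|\ge\tau$, we have $\Delta^2\le m|\phi||G|\le2m\zeta|G|$. Elsewhere, $\Delta^2\le4B^2\tau^2$. Hence
$$e^2\le4A+4R\lesssim N+R.\tag{4}$$

**Step 3: two bounds on $N$.** Lemma 8 gives $N\lesssim V\sqrt H\beta$. By (4), $e\lesssim\sqrt R+(V\sqrt H\beta)^{1/2}$.

For the other bound, put $X_i=\langle\phi^2(\nabla q_i)^2\rangle$. Since $\zeta_1(\phi)=\phi^2/2$, Lemma 10 with parameter $1$ and the dual test at $\phi^2q_i$ give
$$X_i\lesssim|\rho_{w_i}(m\phi^2q_i)|+V\sqrt{\beta X_i}+V^2\beta.$$
The selection rule ensures $\|f'(w_i)\|_{2,\eta}\le K$ for both candidates. Since $m\phi^2\le|\Delta|$, Cauchy–Schwarz bounds the first term by $VKe$. Thus $X_i\lesssim VKe+V^2\beta$, and $N\lesssim\sqrt{KV\beta e}+R$. Now (4) gives $e\lesssim\sqrt R+(KV\beta)^{1/3}$. ∎

The helper lemmas assume that (3) holds, that $w_1=w^\pi$, and that both weights pass the basic tests.

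**Lemma 8 (Energy).** *Both the sample and population means of $m(\nabla\phi)^2$ are $O(\beta)$. Both means of $m\phi^2$ are $O(H\beta)$.*

*Proof.* On every edge,
$$m(\nabla\phi)^2=2(w_1-w_2)\nabla\phi-(w_1+w_2)\nabla(\phi^2).$$
Let $X=\langle(\nabla\phi)^2\rangle$. Since $|\nabla(\phi^2)|\le2|\nabla\phi|$, the basic tests give $X\lesssim\sqrt{\beta X}+\beta$. Hence $X\lesssim\beta$, and (3) transfers this bound to the population.

Edges ending at $\partial$ alone contribute $(1-\gamma)\mathbb E[m\phi^2]$ to $\mathbb E[m(\nabla\phi)^2]$. So $\mathbb E[m\phi^2]\lesssim H\beta$, and (3) transfers this bound to the sample. ∎

**Lemma 9 (Chain rule).** *Let $\tau\in(0,1]$ and $\psi\in\{\zeta_\tau,\bar\zeta_\tau\}$. If each $w_i$ passes the flow test at $\alpha_i^\psi(\phi)h$, then*
$$|\langle\psi(\phi)\nabla h\rangle|\lesssim\sqrt{\frac\beta\tau\langle\zeta_\tau(\phi)(\nabla h)^2\rangle}+\frac\beta\tau\|h\|_\infty.$$

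*Proof.* Write $\alpha_i=\alpha_i^\psi$. Since $w_1=m(1+\phi)/2$ and $w_2=m(1-\phi)/2$, for every $t$ we have
$$w_1\alpha_1(t)+w_2\alpha_2(t)=m[\psi(t)+\psi'(t)(\phi-t)].$$
Using this at $t=\phi$ and $t=\phi^+$ gives
$$\sum_iw_i\nabla(\alpha_i(\phi)h)=m\psi(\phi)\nabla h+mh^+[\psi(\phi)-\psi(\phi^+)-\psi'(\phi^+)\nabla\phi].\tag{5}$$
Because $\psi'$ is $1/\tau$-Lipschitz, the bracket is at most $(\nabla\phi)^2/(2\tau)$ in absolute value. By Lemma 8, the last term has sample mean $O(\beta\|h\|_\infty/\tau)$.

On $[-1,1]$ we have $\psi^2\le\zeta_\tau$ and $(\psi')^2\le2\zeta_\tau/\tau$, so $\alpha_i^2\lesssim\zeta_\tau/\tau$. Also $|\alpha_i|\le3$, and $\alpha_i$ is $2/\tau$-Lipschitz. The product rule $\nabla(gh)=g\nabla h+h^+\nabla g$ and Lemma 8 give
$$\langle(\nabla(\alpha_i(\phi)h))^2\rangle\lesssim\tau^{-1}\langle\zeta_\tau(\phi)(\nabla h)^2\rangle+\tau^{-2}\beta\|h\|_\infty^2.$$
Substitute this into the flow tests to bound the sample mean of the left side of (5). ∎

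**Lemma 10 (Caccioppoli inequality).** *If $\|h\|_\infty\le2V$ and the hypothesis of Lemma 9 holds for $(\zeta_\tau,h^2)$, then*
$$\langle\zeta_\tau(\phi)(\nabla h)^2\rangle\lesssim|\langle\zeta_\tau(\phi)h\nabla h\rangle|+V^2\beta/\tau.$$

*Proof.* Call the left side $X$. Use $(\nabla h)^2=2h\nabla h-\nabla(h^2)$ and $|\nabla(h^2)|\le4V|\nabla h|$. Lemma 9 gives
$$X\lesssim|\langle\zeta_\tau(\phi)h\nabla h\rangle|+V\sqrt{\beta X/\tau}+V^2\beta/\tau.$$
Absorb the middle term. ∎

### A.2 Proof of Theorem 3

The upper bound follows by solving Theorem 2 for $n$. The resulting sample size is at least a large multiple of $Bk$, so $\beta\le1$.

All our lower bounds use one construction. A *gadget* consists of:

- a finite set $Y$, partitioned into *cells* of size one or two;
- transition matrices $P_\theta$ on $Y$, for $\theta=\pm1$;
- functions $\omega_\theta:Y\to[0,6]$ and $\tilde\omega:Y\to\mathbb R$, constant on cells, such that $\omega_\theta/|Y|$ is a stationary distribution of $P_\theta$.

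Add a start state $o$, in its own cell, which jumps to this stationary distribution. Put $d(o)=1-\gamma$ and $d(y)=\gamma/|Y|$ for $y\in Y$. Let $D_\theta$ be the law of the pair of cells visited by one transition started from $d$.

With $r_\theta=\omega_\theta-\tilde\omega$, the gadget has *parameters* $(a,U,I)$ if
$$\frac1{|Y|}\sum_y(\omega_+-\omega_-)^2\ge a^2,\qquad\sup_{\theta,L}\Big\|\sum_{j<L}P_\theta^jr_\theta\Big\|_\infty\le U,\qquad\sum\big(\sqrt{D_+}-\sqrt{D_-}\big)^2\le I.$$
Write $r=\max_\theta\|r_\theta\|_\infty$.

**Lemma 11.** *Let $\gamma\ge\frac12$, $B\ge2$, $t\in(0,1]$, $p\in(0,1/B]$ and $n\le k/(25pI)$. There is a family of one-action instances sharing $d^D,\mu_0^\pi,\eta$, a quadratic $f$, and a realizable class $\mathcal W\subseteq[0,B]^{\mathcal X}$ of size $2^k$, such that:*

1. *$\|q_f^*\|_\infty\le BUt/p$ and $\|f'(w^\pi)\|_{2,\eta}\le Br\sqrt t$.*
2. *Every estimator has error at least $Ba\sqrt t/48$ with probability greater than $1/4$ on some instance.*
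3. *If all cells are singletons, Assumption 3 holds with $|\mathcal Q|\le2^k$ for every $V\ge BUt/p$.*
4. *If $t=p$, then $\eta=d^D$. If $0\le\tilde\omega\le6$, then $0\le\tilde w\le B$.*

*Proof.* Put $b=B/6$. Take $k$ copies of the gadget, with signs $\theta_1,\dots,\theta_k$. Give each copy data measure $pd/k$, error measure $td/k$, and initial mass $pb/k$ at its start state. One absorbing state receives the remaining mass of each distribution.

The true weight is $b$ at the start states and $b\omega_{\theta_i}$ on the $i$th copy of $Y$. At the absorbing state it is $(1-pb)/(1-p)\le2$. Let $\mathcal W$ consist of these $2^k$ functions. Set $\tilde w=b\tilde\omega$ on the copies of $Y$, and let it equal the true weight elsewhere.

On the $i$th copy of $Y$,
$$q_f^*=\frac{bt}p\sum_{j\ge0}\gamma^jP_{\theta_i}^jr_{\theta_i}.$$
The discounted sum is a convex combination of undiscounted partial sums, so it is bounded by $U$. At a start state, $q_f^*$ is $\gamma$ times an average of these values, and at the absorbing state it is zero. This proves claims 1 and 4. For claim 3, take the $2^k$ dual functions as $\mathcal Q$.

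Next replace each two-element cell by $2J$ states. Label a uniformly random half with one element and the rest with the other. Each state receives a $1/J$ share of its label's mass. A transition draws the next label and then a uniform state with that label. Each state inherits its label's values of $w^\pi$ and $q_f^*$. The two labels have equal masses, weights and model values, so the learner's inputs do not depend on the labeling.

Condition on the labels of the $2n$ observed states. Except with probability $2n^2/J$, the states observed in enlarged cells are distinct. Given distinctness, and averaging over the labeling, they are uniform among distinct tuples in their cells. So, up to total variation $2n^2/J$, the data can be generated from the observed cells without knowing the signs.

If two sign vectors differ in one coordinate, their one-sample cell laws have squared Hellinger distance at most $pI/k$. For large $J$, their averaged data laws therefore have total variation at most
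$$\sqrt{npI/k}+4n^2/J\le1/4.$$
Under uniform signs, any decoder then errs on each coordinate with probability at least $3/8$. It follows that it errs on at least $k/8$ coordinates with probability at least $2/7$.

Decode each sign by choosing the nearer of the two weights on that copy in $L_2(\eta)$. Their squared distance is at least $tb^2a^2/(2k)$, so each decoding error costs at least a quarter of this. Thus $k/8$ errors imply $\|\hat w-w^\pi\|_{2,\eta}\ge ba\sqrt t/8$, proving claim 2. ∎

Choose $\sqrt t=50\varepsilon/(Ba)$ and $p=BUt/V$. Lemma 11 shows that accuracy $\varepsilon$ requires
$$n\gtrsim\frac{BVk}{\varepsilon^2}\cdot\frac{a^2}{UI},\tag{6}$$
provided that
$$\frac1a\le\frac B{50\varepsilon},\qquad\frac U{a^2}\le\frac V{2500\varepsilon^2},\qquad\frac ra\le\frac K{50\varepsilon}.\tag{7}$$
Below, $c_1$ is a sufficiently small absolute constant, and the constant $c$ of Theorem 3 is chosen afterwards. The next two gadgets have singleton cells.

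**Gadget A: a small bias.** Let $Y=\{\pm1\}$, $a\le\frac12$, and
$$\omega_\theta(y)=1+\theta ay,\qquad\tilde\omega=1+a^2.$$
With probability $\lambda\in(0,1]$, the chain redraws its state from $\omega_\theta/2$. Otherwise it stays.

The stationary mean of $r_\theta$ is zero, so $P_\theta r_\theta=(1-\lambda)r_\theta$. Thus $r\le2a$, and we may take $U=2a/\lambda$. Transition probabilities within $Y$ are at least $\lambda/4$ and change by $\lambda a$ with the sign. Including the start state, $I\lesssim a^2(\lambda+1/H)$.

Take $\lambda=1$ and $1/a=c_1\min\{B/\varepsilon,V/\varepsilon^2\}$. Then (7) holds, and
$$\frac{a^2}{UI}\gtrsim\min\{B/\varepsilon,V/\varepsilon^2\}.\tag{8}$$

**Gadget B: a steep regularizer.** Let $Y=\{\pm1\}^2$ and $\sigma\le\frac12$. From $(j,y)$, the chain keeps $j$ and redraws $y$ with mean $\theta j\sigma$. Set
$$\omega_\theta(j,y)=(1+\theta j/2)(1+\theta j\sigma y),\qquad\tilde\omega(j,y)=(1+\sigma^2)\Big(1+\frac y{2\sigma}\Big).$$
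Both $P_\theta\omega_\theta$ and $P_\theta\tilde\omega$ equal $(1+\sigma^2)(1+\theta j/2)$. Hence $P_\theta r_\theta=0$, and we may take $U=r\lesssim1/\sigma$. Since $\omega_+-\omega_-=j(1+2\sigma y)$, we may take $a=1$. Also $I\lesssim\sigma^2+1/H$.

Take $1/\sigma=\max\{2,c_1\min\{K/\varepsilon,\sqrt H,V/\varepsilon^2\}\}$. Then (7) holds, $I\lesssim\sigma^2$, and
$$\frac{a^2}{UI}\gtrsim\min\{K/\varepsilon,\sqrt H,V/\varepsilon^2\}.\tag{9}$$
Substituting the larger of (8) and (9) into (6) proves the theorem. ∎

### A.3 Proof of Proposition 4

Let $\mathcal X=\{\pm1\}$, with $d^D$, $\eta$, $\mu_0^\pi$ and all transitions uniform. Take $f_x(t)=\frac12(t-1)^2$, so that $w^\pi=1$ and $q_f^*=0$. Let $\mathcal W=\{1,1+n^{-1/4}x\}$ and $\mathcal Q=\{0,x\}$.

Give the estimator the exact initial expectations, which are zero. It then minimizes
$$\mathbb E_\eta f(w)+\max_{q\in\mathcal Q}\frac1n\sum_iw(x_i)\big(\tfrac12q(x_i')-q(x_i)\big).$$
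Put $Z=\frac1n\sum_i(x_i'/2-x_i)$. The objective is $\max\{0,Z\}$ at the truth. At the other weight it is at most
$$\tfrac12n^{-1/2}+\max\{0,Z-\tfrac12n^{-1/4}\}.$$
For $n\ge2$, the wrong weight is selected whenever $Z>\frac12n^{-1/2}$. Since $\sqrt nZ$ converges in law to $N(0,5/4)$, this probability has a limit above $0.32$. ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Theorem 5

As in Appendix A.1, with probability at least $1-\delta$ we have $w^\pi\in\mathcal W_1$, and Lemma 8 holds for $w_1=w^\pi$ and every $w_2\in\mathcal W_1$. This requires a union bound over only $O(|\mathcal W|)$ statistics.

**The truth satisfies (2).** By (1),
$$|\rho_{w_1}(m\phi|\phi|)|\le2V\mathbb E[m\phi^2]\lesssim VH\beta.$$
The other two arguments of $\rho_{w_1}$ have the form $w_1\kappa(\phi)$, with $\kappa(t)=2(1-t)t$ and $\kappa(t)=2(1-t)t|t|$, respectively. The product rule and both identities in (1) give
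$$|\rho_{w_1}(w_1\kappa(\phi))|=|\mathbb E[w_1(q_f^*)^+\nabla\kappa(\phi)]|\le V\mathbb E[w_1|\nabla\kappa(\phi)|].$$
For the first choice, $|\nabla\kappa(\phi)|\lesssim|\nabla\phi|$. For the second, $|\nabla\kappa(\phi)|\lesssim|\phi||\nabla\phi|+(\nabla\phi)^2$. Cauchy–Schwarz, $\mathbb Ew_1=1$ and Lemma 8 give the bounds $O(V\sqrt\beta)$ and $O(V\sqrt H\beta)$.

**Any two weights satisfying (2) are close.** The three test functions only change sign when the weights are exchanged. Subtracting their inequalities and using $G\Delta\ge\Delta^2$ gives
$$\mathbb E_\eta[|\phi|\Delta^2]\lesssim VH\beta,\qquad\mathbb E_\eta[(1-\phi^2)\Delta^2]\lesssim V\sqrt\beta,\qquad\mathbb E_\eta[(1-\phi^2)|\phi|\Delta^2]\lesssim V\sqrt H\beta.$$
The first inequality bounds the error on $\{|\phi|>\frac12\}$ by $O((VH\beta)^{1/2})$. On the complement, the second bounds it by $O((V^2\beta)^{1/4})$. Since $|\Delta|\le2B|\phi|$, the third bounds the $L_3(\eta)$ error on that complement, and hence its $L_2(\eta)$ error, by $O((BV\sqrt H\beta)^{1/3})$. ∎

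### B.2 Proof of Theorem 6

Solving Theorem 5 for $n$ gives the upper bound, again with $\beta\le1$. For the lower bound, we apply (6) to two gadgets with two-element cells.

**Gadget C: a hidden direction.** Let $Y=\{1,\dots,T\}\times\{\pm1\}$, with cells $\{j\}\times\{\pm1\}$. For $T\ge2$ and $a\le1/9$, put
$$\omega_\theta(j)=1+\theta a\,\frac{2j-T-1}T,\qquad\tilde\omega=1+a^2\,\frac{T^2-1}{3T^2},$$
and set $\omega_\theta(0)=\omega_\theta(T+1)=0$.

From $(j,z)$, the chain stays with probability $\frac12$. Otherwise it proposes $(j+z,z)$ and accepts with probability $\min\{1,\omega_\theta(j+z)/\omega_\theta(j)\}$. On rejection it moves to $(j,-z)$.

In a proposal step, $(j,z)$ receives mass $\min\{\omega_\theta(j-z),\omega_\theta(j)\}$ through acceptance and the remainder of $\omega_\theta(j)$ through rejection. This proves stationarity. The mean square of $(2j-T-1)/T$ is $(T^2-1)/(3T^2)\ge\frac14$. Hence the separation is at least $a$, the stationary mean of $r_\theta$ is zero, and $r\le2a$.

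A proposal inside $\{1,\dots,T\}$ is rejected with probability at most $9a/(4T)\le1/(4T)$. With probability at least $\frac12$, no such rejection occurs in $2T$ proposals, and then the chain visits every state. So all expected hitting times are at most $8T$.

Fix $y_0$, and let $h(y)$ be the expected sum of $r_\theta$ before hitting $y_0$, with $h(y_0)=0$. Then $\|h\|_\infty\le16aT$, and $h-P_\theta h=r_\theta$ away from $y_0$. Equality also holds at $y_0$, because both sides have stationary mean zero. Partial sums therefore telescope, giving $U=32aT$.

At the level of cells, the chain moves to each existing neighbor with probability $\frac14-O(a/T)$ and stays with probability at least $\frac12$. Including the start state, $I\lesssim a^2/T^2+a^2/H$.

Take
$$1/a=c_1\min\{B/\varepsilon,V/\varepsilon^2\},\qquad T=\max\big\{2,\big\lfloor\min\{\sqrt H,c_1aV/\varepsilon^2\}\big\rfloor\big\}.$$
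Then $T/a\le2c_1V/\varepsilon^2$, so (7) holds. Since $T\lesssim\sqrt H$,
$$\frac{a^2}{UI}\gtrsim\frac Ta\gtrsim\min\{B\sqrt H/\varepsilon,V/\varepsilon^2\}.$$

**Gadget D: a hidden trap.** Let $Y=\{\pm1\}\times\{0,1,2\}$, with cells $\{(j,0)\}$ and $\{(j,1),(j,2)\}$. In block $j=\theta$, the transitions are $0\to1\to2\to0$. In the other block, they are $2\to0\to1\to1$. Set
$$\omega_\theta(j,y)=2\cdot\mathbf 1[j=\theta],\qquad\tilde\omega(j,y)=6\cdot\mathbf 1[y=0].$$
Then $r_\theta$ is $(-4,2,2)$ on the cycle and $(-6,0,0)$ on the other block. So $a=2$ and $U=r=6$.

The two blocks have identical cell transitions. Only the start state reveals $\theta$, so $I=2/H$. Conditions (7) hold, and $a^2/(UI)=H/3$.

Taking the larger of the two bounds in (6) proves the theorem. ∎

### B.3 Proof of Corollary 7

When $\eta=d^D$, Lemma 8 gives, for either estimator,
$$\|\hat w-w^\pi\|_{2,\eta}^2\le4B\,\mathbb E[m\phi^2]\lesssim BH\beta.$$
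Together with Theorem 2 at $K=2$, this proves the upper bounds.

For the lower bounds, apply Lemma 11 with $t=p$. Gadget A with $t=\frac12$, $a=36\varepsilon$ and $\lambda=\max\{1/H,4a/V\}$ satisfies $BU\le V$. It gives
$$n_{\mathcal Q}\gtrsim\frac k{a^2\lambda}\asymp\frac k{\varepsilon^2}\min\{H,V/\varepsilon\}.$$
Gadget D with $t=(13\varepsilon)^2$ satisfies $BU=12\le V$ and gives $n_\varnothing\gtrsim kH/\varepsilon^2$. ∎
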